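\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\RTVk}{\mathrm{RTV}^k}

\title{A Short Proof of the Representer Theorem for \\ the
Radon-Kolmogorov-Smirnov Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Radon-Kolmogorov-Smirnov (RKS) test compares two distributions on $\R^d$
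through their largest mean difference over a unit ball of functions of Radon
bounded variation (RBV). \citet{paik2025} proved that this supremum can be taken
over single ridge splines, that is, single neurons. Their proof imports a
structure theorem for RBV spaces and then develops a regularity theory for RBV
functions. We give a short proof that uses neither. It starts from the
definition of Radon total variation, and covers every dimension, every degree
$k \geq 0$, and all distributions with finite $k$th moments. The idea is to
subtract from each ridge spline its Taylor polynomial at the origin, averaging
the two one-sided polynomials when the ridge passes through the origin. Central
difference quotients of the resulting functions tend to zero there, and this
turns the boundary condition into an exact integral formula.
\end{abstract}

\section{Introduction}

Given independent samples $x_1,\ldots,x_m \sim P$ and $y_1,\ldots,y_n \sim Q$ in
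$\R^d$, a two-sample test must decide whether $P = Q$. Many such tests are built
from an \emph{integral probability metric} (IPM) \citep{muller1997},
\[
\rho(P,Q;\cF) = \sup_{f \in \cF} \, |P(f) - Q(f)|,
\qquad \text{where } P(f) = \int f \, \de P,
\]
evaluated at the empirical distributions $P_m, Q_n$. For $d = 1$, the unit ball
of total variation yields the Kolmogorov-Smirnov statistic. \citet{paik2025}
extended this to all $d$ and all smoothness degrees $k \geq 0$, using the class
$\cF_k$ of functions whose $k$th degree \emph{Radon total variation} is at most
1 and whose derivatives up to order $k$ vanish at the origin.

Their main result is a representer theorem. Write
\[
g_{w,b}(x) = (w^\T x - b)_+^k, \qquad (w,b) \in \Sph \times \R,
\]
for a \emph{ridge spline}, where $t_+ = \max\{t,0\}$ and
$t_+^0 = 1\{t \geq 0\}$, and let $\cG_k = \{g_{w,b} : w \in \Sph,\, b \geq 0\}$.
The theorem says that $\cF_k$ and $\cG_k$ define the same IPM. The resulting
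\emph{Radon-Kolmogorov-Smirnov} (RKS) statistic therefore equals
\begin{equation}
\label{eq:stat}
T_{d,k} = \max_{(w,b) \in \Sph \times [0,\infty)} \bigg|
\frac1m \sum_{i=1}^m g_{w,b}(x_i) - \frac1n \sum_{i=1}^n g_{w,b}(y_i) \bigg|.
\end{equation}
The difficulty is to write each $f \in \cF_k$ as a mixture of ridge splines with
no polynomial left over, and to do so at \emph{every} point, since $P$ and $Q$
may have atoms.

\paragraph{Summary of contributions.}

We reprove the representer theorem (Theorem 3 in the arXiv version of
\citet{paik2025}, and Theorem \ref{thm:main} below). The original argument
builds on the Banach space structure theorem of
\citet[Theorem 22]{parhi2021}, and passes through a proposition, six lemmas and
two intermediate theorems. We simplify it in three ways.

\begin{itemize}
\item We replace the structure theorem, and the subsequent folding of its
  measure onto $b \geq 0$, by one Fourier identity and one explicit kernel
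  (Lemma \ref{lem:inv} and Proposition \ref{prop:ae}). No Banach space
  structure is needed.

\item We remove the polynomial term by a central difference estimate (Theorem
  \ref{thm:pointwise}). We never differentiate a mixture of ridge splines, so
  the inductive proof that RBV functions are $(k-1)$-times differentiable
  disappears, along with the analysis of one-sided $k$th derivatives.

\item We compare the two suprema by a single argument for all $k$, which does
  not need a maximizer to exist.
\end{itemize}

Beyond basic integration theory, we use two textbook facts: Fourier inversion
for Schwartz functions and tempered distributions, and the fact that a
distribution supported at the origin is a finite combination of derivatives of
the point mass \citep[Section 7.1 and Theorem 2.3.4]{hormander1990}.

\paragraph{Related work.}

The link between total variation and two-layer networks is due to
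\citet{savarese2019} for $d = 1$, and to \citet{ongie2020} and \citet{parhi2021}
in the Radon domain. \citet{bartolucci2023} and \citet{neumayer2023} reworked
this theory using Lizorkin distributions. Our proof of Proposition \ref{prop:ae}
uses the same device as Theorem 3 of the latter paper: correct a Green's
function by a polynomial, then apply Fubini's theorem. Their kernel is required
to be jointly continuous, whereas ours jumps at $b = 0$ in order to fit the
boundary condition. Lemma \ref{lem:inv} is a form of classical Radon inversion
\citep{helgason1999}, and we include its proof. \citet{he2026} use related
Fourier calculations to represent compactly supported Sobolev functions.

On the testing side, \citet{sadhanala2019} proved a univariate representer
theorem, in which truncated powers pointing away from the origin already appear.
For classes \emph{defined} as mixtures of neurons, the reduction of the IPM to
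one neuron is standard; see, e.g., \citet{domingo2021}. From \citet{paik2025} we
keep this last step, the use of dilations and cone continuity when $k = 0$, and
the insight that parity controls the ridges through the origin. They apply
parity to the mixing measure. The new point here is to build it into the kernel
and exploit it through central differences, one neuron at a time.

\section{The Radon-Kolmogorov-Smirnov test}

Fix integers $d \geq 1$ and $k \geq 0$. We write $\|x\|$ for the Euclidean norm,
and set $0^0 = 1$.

\subsection{Functions of Radon bounded variation}

The Radon transform $\cR f(w,b)$ is the integral of $f$ over the hyperplane
$\{w^\T x = b\}$. Let $\Lambda^{d-1}$ act in the variable $b$ with Fourier
multiplier $|\tau|^{d-1}$, and let $c_d = 1/(2(2\pi)^{d-1})$. The Radon total
variation $\|f\|_{\RTVk}$ is the total variation norm of $R_k f$,
where\footnote{The factor $1/k!$ gives each $g_{w,b}$ unit seminorm. This is the
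normalization that \citet{paik2025} use in their results, although their
displayed formula for $R_k$ omits the factor. Without it, the left side of
\eqref{eq:main} is divided by $k!$ and nothing else changes.}
\[
R_k = \frac{c_d}{k!} \, \partial_b^{k+1} \Lambda^{d-1} \cR,
\qquad
R_k^* \psi(x) = \frac{c_d}{k!} \int_{\Sph}
\big[\Lambda^{d-1} (-\partial_b)^{k+1} \psi\big](w, w^\T x) \, \de w.
\]
For general $f$, the expression $R_k f$ is understood by duality, through the
adjoint $R_k^*$. We use the usual Lizorkin test functions, which may be complex
valued. Let $\Phi$ be the space of Schwartz functions on $\R^d$ whose moments
all vanish. Let $\Psi$ be the space of Schwartz functions on $\Sph \times \R$
whose moments in $b$ all vanish, and which have the symmetry of the range of
$R_k$, namely $\psi(-w,-b) = (-1)^{k+1} \psi(w,b)$.

Thus a measurable function $f$ lies in the unit ball of the RBV space, written
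$\|f\|_{\RTVk} \leq 1$, if it obeys the growth restriction
$|f(x)| \leq C(1+\|x\|)^k$ almost everywhere for some $C$ \citep{parhi2021}, and
there is a signed Borel measure $\mu$ on $\Sph \times \R$ such that
\begin{equation}
\label{eq:def}
\|\mu\|_{\TV} \leq 1
\quad \text{and} \quad
\int f \, R_k^* \psi \, \de x = \int \psi \, \de \mu
\quad \text{for all } \psi \in \Psi.
\end{equation}
Larger classes of test functions lead to the same IPM; see Section
\ref{sec:discussion}. All that we need to know about $R_k$ is the following
lemma, proved in Appendix \ref{app:inv}.

\begin{lemma}
\label{lem:inv}
The operator $R_k^*$ maps $\Psi$ onto $\Phi$, and
\begin{equation}
\label{eq:inv}
\int g_{w,b} \, R_k^* \psi \, \de x = \psi(w,b)
\quad \text{for all } \psi \in \Psi \text{ and } (w,b) \in \Sph \times \R.
\end{equation}
\end{lemma}

In particular $\|g_{w,b}\|_{\RTVk} \leq 1$, since \eqref{eq:def} holds with
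$\mu = \frac12 (\delta_{(w,b)} + (-1)^{k+1} \delta_{(-w,-b)})$.

Functions in $\Phi$ are orthogonal to polynomials, so we are free to change
$g_{w,b}$ in \eqref{eq:inv} by a polynomial. We choose the kernel
\begin{equation}
\label{eq:kernel}
h_{w,b} =
\begin{cases}
g_{w,b} & \text{if } b > 0, \\
(-1)^{k+1} g_{-w,-b} & \text{if } b < 0, \\
\frac12 \big( g_{w,0} + (-1)^{k+1} g_{-w,0} \big) & \text{if } b = 0.
\end{cases}
\end{equation}
As $t_+^k - (-1)^{k+1}(-t)_+^k = t^k$ for $t \neq 0$, the difference
$g_{w,b} - h_{w,b}$ is almost everywhere a multiple of $(w^\T x - b)^k$. Hence
\eqref{eq:inv} also holds with $h_{w,b}$ in place of $g_{w,b}$. Directly from
\eqref{eq:kernel},
\begin{equation}
\label{eq:props}
|h_{w,b}(x)| \leq \|x\|^k, \qquad
h_{w,b}(x) = 0 \text{ if } \|x\| < |b|, \qquad
h_{w,0}(-x) = (-1)^{k+1} h_{w,0}(x).
\end{equation}
The first property lets us integrate the kernel against any finite measure,
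which gives the next result. The proof is in Appendix \ref{app:ae}.

\begin{proposition}
\label{prop:ae}
Let $\|f\|_{\RTVk} \leq 1$, take $\mu$ as in \eqref{eq:def}, and put
$F(x) = \int h_{w,b}(x) \, \de \mu(w,b)$. Then $f = F + q$ almost everywhere,
for a polynomial $q$ of degree at most $k$.
\end{proposition}

\subsection{Pointwise evaluation of RBV functions}

To make point values meaningful, \citet{paik2025} require continuity when
$k \geq 1$, and the following analog of right-continuity when $k = 0$.

\begin{definition}
We call $f$ \emph{radially cone continuous} if it is continuous at $0$ and, at
each $x \neq 0$, satisfies $f(x + \epsilon v) \to f(x)$ as
$\epsilon \downarrow 0$ and $v \to x/\|x\|$ in $\Sph$.
\end{definition}

Their class $\cF_k$ consists of the functions $f$, continuous if $k \geq 1$ and
radially cone continuous if $k = 0$, such that
\[
\|f\|_{\RTVk} \leq 1
\quad \text{and} \quad
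\partial^\alpha f(0) = 0 \text{ for all multi-indices } |\alpha| \leq k.
\]
Here $\partial^\alpha f(0)$ need only exist as an iterated partial derivative.
For example, $\cF_1$ contains a small multiple of $|x_1+x_2| - |x_1-x_2|$, which
is not differentiable at the origin. Note that
\begin{equation}
\label{eq:member}
g_{w,b} \in \cF_k \quad \text{whenever } b > 0.
\end{equation}
Indeed, $g_{w,b}$ lies in the unit ball, vanishes near $0$, and is continuous
except when $k = 0$ and $w^\T x = b$. At such a point, $w^\T v > 0$ for $v$ near
$x/\|x\|$, so that $g_{w,b}(x + \epsilon v) = 1 = g_{w,b}(x)$.

On $\cF_k$, the last two properties in \eqref{eq:props} let us dispose of the
polynomial in Proposition \ref{prop:ae}, and continuity disposes of the
exceptional null set. Appendix \ref{app:pointwise} gives the proof.

\begin{theorem}
\label{thm:pointwise}
For each $f \in \cF_k$ there is a signed Borel measure $\mu$ on
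$\Sph \times \R$, with $\|\mu\|_{\TV} \leq 1$, such that
\[
f(x) = \int h_{w,b}(x) \, \de \mu(w,b) \quad \text{for every } x \in \R^d.
\]
\end{theorem}

\subsection{The RKS distance is an IPM}

The representer theorem now follows in a few lines.

\begin{theorem}[\citealp{paik2025}]
\label{thm:main}
For every $k \geq 0$ and all distributions $P,Q$ on $\R^d$ with finite $k$th
moments,
\begin{equation}
\label{eq:main}
\rho(P,Q;\cF_k) = \rho(P,Q;\cG_k).
\end{equation}
In particular, $\rho(P_m,Q_n;\cF_k) = T_{d,k}$ for any two sets of samples.
\end{theorem}

\begin{proof}
Let $\nu = P - Q$. By \eqref{eq:kernel}, $|\nu(h_{w,b})| \leq \rho(P,Q;\cG_k)$
for all $(w,b)$. For $f \in \cF_k$, Theorem \ref{thm:pointwise} and Fubini's
theorem, which applies because $|h_{w,b}(x)| \leq \|x\|^k$, give
\[
|\nu(f)| = \bigg| \int \nu(h_{w,b}) \, \de \mu(w,b) \bigg|
\leq \rho(P,Q;\cG_k).
\]
Conversely, \eqref{eq:member} gives $|\nu(g_{w,b})| \leq \rho(P,Q;\cF_k)$ for
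$b > 0$. As $b \downarrow 0$, the function $g_{w,0}$ is the pointwise limit of
$g_{w,b}$ if $k \geq 1$, and of $1 - g_{-w,b}$ if $k = 0$. Since $\nu(1) = 0$,
dominated convergence extends the bound to $b = 0$. This proves \eqref{eq:main}.

Finally, the maximum in \eqref{eq:stat} exists. For $k = 0$ the criterion takes
finitely many values, and for $k \geq 1$ it is continuous and vanishes once $b$
exceeds the norm of every sample.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof shows that every subclass of $\cF_k$ containing the ridge splines with
$b > 0$ has the same IPM. The theorem is therefore insensitive to two choices of
convention. First, one may strengthen the boundary condition by asking that $f$
be $k$-times differentiable at the origin. Second, one may enlarge $\Psi$ in
\eqref{eq:def} by relaxing the moment conditions, as in \citet{ongie2020}. This
can only shrink the unit ball, and the ridge splines stay in it. Indeed, the
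proof of \eqref{eq:inv} works for any Schwartz $\psi$ with the stated symmetry
such that $(1+\|x\|)^k R_k^* \psi$ is integrable, which is the condition for the
left side of \eqref{eq:def} to be defined under the growth restriction.

We have not revisited the asymptotic theory of \citet{paik2025}, or their result
on the smoothness of RBV functions. The latter is of independent interest, but
the representer theorem does not depend on it.

\begin{thebibliography}{12}

\bibitem[Bartolucci et~al.(2023)]{bartolucci2023}
Francesca Bartolucci, Ernesto De~Vito, Lorenzo Rosasco, and Stefano Vigogna.
Understanding neural networks with reproducing kernel Banach spaces.
\emph{Applied and Computational Harmonic Analysis}, 62:194--236, 2023.

\bibitem[Domingo-Enrich and Mroueh(2021)]{domingo2021}
Carles Domingo-Enrich and Youssef Mroueh.
Separation results between fixed-kernel and feature-learning probability
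metrics. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[He and Tian(2026)]{he2026}
Juncai He and Zitong Tian.
Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge
integral spaces for ReLU$^k$ networks. arXiv:2606.24795, 2026.

\bibitem[Helgason(1999)]{helgason1999}
Sigurdur Helgason.
\emph{The Radon Transform}. Birkh\"auser, second edition, 1999.

\bibitem[H\"ormander(1990)]{hormander1990}
Lars H\"ormander.
\emph{The Analysis of Linear Partial Differential Operators I}. Springer, second
edition, 1990.

\bibitem[M\"uller(1997)]{muller1997}
Alfred M\"uller.
Integral probability metrics and their generating classes of functions.
\emph{Advances in Applied Probability}, 29(2):429--443, 1997.

\bibitem[Neumayer and Unser(2023)]{neumayer2023}
Sebastian Neumayer and Michael Unser.
Explicit representations for Banach subspaces of Lizorkin distributions.
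arXiv:2203.05312, version of June 2023.

\bibitem[Ongie et~al.(2020)]{ongie2020}
Greg Ongie, Rebecca Willett, Daniel Soudry, and Nathan Srebro.
A function space view of bounded norm infinite width ReLU nets: The multivariate
case. In \emph{International Conference on Learning Representations}, 2020.

\bibitem[Paik et~al.(2025)]{paik2025}
Seunghoon Paik, Michael Celentano, Alden Green, and Ryan~J. Tibshirani.
Integral probability metrics meet neural networks: The Radon-Kolmogorov-Smirnov
test. \emph{Journal of Machine Learning Research}, 26(86):1--57, 2025.
arXiv:2309.02422.

\bibitem[Parhi and Nowak(2021)]{parhi2021}
Rahul Parhi and Robert~D. Nowak.
Banach space representer theorems for neural networks and ridge splines.
\emph{Journal of Machine Learning Research}, 22(43):1--40, 2021.

\bibitem[Sadhanala et~al.(2019)]{sadhanala2019}
Veeranjaneyulu Sadhanala, Yu-Xiang Wang, Aaditya Ramdas, and Ryan~J. Tibshirani.
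A higher-order Kolmogorov-Smirnov test. In \emph{International Conference on
Artificial Intelligence and Statistics}, 2019.

\bibitem[Savarese et~al.(2019)]{savarese2019}
Pedro Savarese, Itay Evron, Daniel Soudry, and Nathan Srebro.
How do infinite width bounded norm networks look in function space?
In \emph{Conference on Learning Theory}, 2019.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:inv}}
\label{app:inv}

Write $\hat\varphi(\xi) = \int \varphi(x) e^{-i\xi^\T x} \, \de x$ and
$\hat\psi(w,\tau) = \int \psi(w,b) e^{-i\tau b} \, \de b$. The relation
\begin{equation}
\label{eq:fourier}
k! \, \hat\varphi(\tau w) = (-i\tau)^{k+1} \hat\psi(w,\tau)
\end{equation}
is a bijection between $\varphi \in \Phi$ and $\psi \in \Psi$. Indeed, the
symmetry of $\psi$ says exactly that the right side depends only on
$\xi = \tau w$. The other conditions defining $\Phi$ and $\Psi$ say that the
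transform is smooth for $\tau \neq 0$, with derivatives of all orders being
$O(|\tau|^N)$ for every integer $N$, positive or negative. This property
survives multiplication by $\tau^{\pm(k+1)}$ and the change between Cartesian
and polar coordinates, since both cost only powers of $|\tau|$.

Let $\varphi, \psi$ satisfy \eqref{eq:fourier}. The map
$(w,\tau) \mapsto \tau w$ covers $\R^d \setminus \{0\}$ twice with Jacobian
$|\tau|^{d-1}$, so Fourier inversion gives
\[
R_k^* \psi(x)
= \frac{c_d}{2\pi} \int_{\Sph} \int_\R |\tau|^{d-1} \hat\varphi(\tau w)
e^{i\tau w^\T x} \, \de \tau \, \de w
= \frac{1}{(2\pi)^d} \int_{\R^d} \hat\varphi(\xi) e^{i\xi^\T x} \, \de \xi
= \varphi(x).
\]
Thus $R_k^*$ maps $\Psi$ onto $\Phi$. By Fubini's theorem,
$\tau \mapsto \hat\varphi(\tau w)$ is the Fourier transform of
$\cR\varphi(w,\cdot)$, so \eqref{eq:fourier} also says that
$k! \, \cR\varphi = (-\partial_b)^{k+1} \psi$. Integrating by parts $k$ times,
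\[
\int g_{w,b} \, \varphi \, \de x
= \int_b^\infty (t-b)^k \, \cR\varphi(w,t) \, \de t
= \int_b^\infty \frac{(t-b)^k}{k!} (-\partial_t)^{k+1} \psi(w,t) \, \de t
= \psi(w,b),
\]
which is \eqref{eq:inv}. \qed

\section{Proof of Proposition \ref{prop:ae}}
\label{app:ae}

Given $\varphi \in \Phi$, use Lemma \ref{lem:inv} to write
$\varphi = R_k^* \psi$ with $\psi \in \Psi$. Since
$|h_{w,b}(x)| \leq \|x\|^k$, Fubini's theorem applies, and \eqref{eq:inv} and
\eqref{eq:def} give
\[
\int F \varphi \, \de x
= \int \bigg( \int h_{w,b} \, \varphi \, \de x \bigg) \de \mu(w,b)
= \int \psi \, \de \mu
= \int f \varphi \, \de x.
\]
The space $\Phi$ contains every $\varphi$ with
$\hat\varphi \in C_c^\infty(\R^d \setminus \{0\})$. The Fourier transform of the
tempered distribution $f - F$ is therefore supported at the origin, so $f - F$
agrees almost everywhere with a polynomial $q$. The growth bounds on $f$ and $F$
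force $\deg q \leq k$. \qed

\section{Proof of Theorem \ref{thm:pointwise}}
\label{app:pointwise}

Let $f \in \cF_k$, and take $\mu, F, q$ from Proposition \ref{prop:ae}.

\paragraph{Case $k = 0$.}

Split $F = F_0 + F_1$ into the integrals over $\{b = 0\}$ and $\{b \neq 0\}$. By
\eqref{eq:member} and dominated convergence, $u = f - F_1$ is radially cone
continuous with $u(0) = 0$. Almost everywhere, $u$ equals $F_0 + q$, which is
invariant under positive dilations because $q$ is constant. So for almost every
$x$ we have $u(x) = u(x/N)$ for all integers $N \geq 1$, and letting
$N \to \infty$ shows that $u = 0$ almost everywhere. For any $x \neq 0$ and
$\delta > 0$, the cone
\[
\big\{ x + \epsilon v \,:\, 0 < \epsilon < \delta, \; v \in \Sph, \;
\big\| v - x/\|x\| \big\| < \delta \big\}
\]
has positive measure, and so contains a zero of $u$. Letting
$\delta \downarrow 0$ gives $u(x) = 0$. Thus $f = F_1$ everywhere, which is the
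claim with $\mu$ restricted to $\{b \neq 0\}$.

\paragraph{Case $k \geq 1$.}

By dominated convergence $F$ is continuous, so $f = F + q$ everywhere. We show
that $q = 0$. First, $q(0) = f(0) - F(0) = 0$. Next, fix
$\partial^\alpha = \partial_{i_1} \cdots \partial_{i_j}$ with $1 \leq j \leq k$.
For step sizes $t \in (0,\infty)^j$, let $r = t_1 + \cdots + t_j$, and define
the central difference quotient
\[
D_t u = \frac{1}{2^j t_1 \cdots t_j} \sum_{s \in \{-1,1\}^j}
s_1 \cdots s_j \, u(x_s),
\qquad x_s = \sum_{\ell=1}^j s_\ell t_\ell e_{i_\ell},
\]
where $e_1,\ldots,e_d$ is the standard basis. By $j$ applications of the
fundamental theorem of calculus, $D_t g_{w,b}$ is the average of
$\frac{k!}{(k-j)!} w^\alpha (w^\T x_s - b)_+^{k-j}$ over $s \in [-1,1]^j$. Since
$\|x_s\| \leq r$ and only nonnegative offsets occur in \eqref{eq:kernel},
\[
|D_t h_{w,b}| \leq k! \, r^{k-j} \quad \text{for all } (w,b).
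\]
Moreover, $D_t h_{w,b} \to 0$ as $r \to 0$, for each $(w,b)$:
\begin{itemize}
\item if $j < k$, this follows from the bound above;
\item if $j = k$ and $b \neq 0$, then $D_t h_{w,b} = 0$ once $r < |b|$, by
  \eqref{eq:props};
\item if $j = k$ and $b = 0$, then the terms $s$ and $-s$ cancel, again by
  \eqref{eq:props}.
\end{itemize}
Dominated convergence gives $D_t F = \int D_t h_{w,b} \, \de \mu \to 0$. Hence
$D_t f = D_t F + D_t q \to \partial^\alpha q(0)$ as $r \to 0$.

On the other hand, a derivative is the limit of central difference quotients
wherever it exists. Sending $t_j, t_{j-1}, \ldots, t_1$ to zero in turn
therefore takes $D_t f$ to $\partial^\alpha f(0) = 0$. A joint limit and an
iterated limit agree when both exist, so $\partial^\alpha q(0) = 0$. This holds
for all $|\alpha| \leq k$, and $\deg q \leq k$, so $q = 0$ and $f = F$. \qed

\end{document}
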